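# A short proof of universality for complex-valued deep narrow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geuchen, Jahn, and Matt determined, among the continuous functions $\varrho:\mathbb C\to\mathbb C$ with a non-zero real derivative at some point, the activation functions for which networks $\mathbb C^n\to\mathbb C^m$ of width $2n+2m+5$ are universal. The only exceptions are the holomorphic, antiholomorphic, and $\mathbb R$-affine functions. We give a short, self-contained proof. It uses no universality theorem for shallow networks, needs no separate treatment of polyharmonic functions, and constructs no multiplication network. It rests on one identity: a narrow network that can add $f(z)$ to a register can also add the activation of $f(z)$ to it, without further memory. The proof lowers the width to $2n+2m+1$, and to $n+m+1$ if the derivative is invertible.

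## 1 Introduction

This paper gives a new proof of the characterization of universal deep narrow complex-valued neural networks (CVNNs) due to Geuchen, Jahn, and Matt. Their main result [4, Theorem 1.1] is the case $W=2n+2m+5$ of the following statement.

**Theorem 1.1.** *Let $n,m,W\in\mathbb N$ with $W\ge 2n+2m+1$. Suppose that $\varrho\in C(\mathbb C;\mathbb C)$ is real differentiable at a point $z_0$ and that $D\varrho(z_0)\neq0$. Then the following are equivalent.*

1. *The class $\mathcal{NN}^\varrho_{n,m,W}$ is universal.*
2. *The function $\varrho$ is not holomorphic, not antiholomorphic, and not $\mathbb R$-affine.*

The class $\mathcal{NN}^\varrho_{n,m,W}$ consists of the maps
$$
V_L\circ\varrho^{\times W}\circ V_{L-1}\circ\dots\circ\varrho^{\times W}\circ V_0:\ \mathbb C^n\to\mathbb C^m,\qquad L\in\mathbb N,
$$
where the $V_\ell$ are $\mathbb C$-affine and $\varrho^{\times W}$ applies $\varrho$ to each coordinate of $\mathbb C^W$. It is *universal* if its members approximate every continuous map $\mathbb C^n\to\mathbb C^m$ arbitrarily well, uniformly on any given compact set.

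### 1.1 Complex-valued neural networks

Only $\mathbb C$-affine maps are available between the layers of a CVNN. Conjugates and real parts must therefore be produced by $\varrho$. In a narrow network, even passing a value unchanged through a layer requires $\varrho$. These two tasks explain why the real theory does not apply directly.

### 1.2 Related work

Kidger and Lyons [6] proved the real counterpart of Theorem 1.1 with width $n+m+2$. They use neurons that approximate the identity as *registers* for the inputs and outputs, and they treat polynomial and non-polynomial activation functions separately.

The proof in [4], the only earlier proof of the complex theorem known to us, is divided in a similar way. For non-polyharmonic $\varrho$, it invokes Voigtlaender's theorem on shallow CVNNs [12] and evaluates a shallow network one neuron at a time. For polyharmonic $\varrho$, it approximates one of the products $zw$, $z\overline w$, $\overline{zw}$ and assembles polynomials monomial by monomial in additional registers. Related results cover analytic activation functions [8] and the simulation of wide ReLU networks by narrow ones [11].

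Several of our ingredients are borrowed.

- Registers and their realization by difference quotients come from [6]. The two-neuron approximation of the complex identity and the device of conjugating twice come from [4].
- Lemma 2.1 is a version of the classical argument of de Leeuw and Katznelson [3] on functions that operate on a function space. Mollification is also used for networks in [7, 12]. For a recent real universality result under non-affinity alone, without a width bound, see [5].
- Adding a value to an occupied register, using it, and subtracting it again is in the spirit of Ben-Or and Cleve [1]. Saving a register by means of a small parameter has a precedent for algebraic branching programs in [2].

No result of these papers is assumed below.

### 1.3 Contribution

We consider the set $\mathcal A$ of all functions $f$ for which narrow networks approximate the instruction "add $f(z)$ to the output register $u$". This set is a closed linear space. Our main observation is that, for a continuous function $\tau$, the three instructions
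$$
u\leftarrow u+f(z)/s,\qquad u\leftarrow u+\tau(su),\qquad u\leftarrow u-f(z)/s
$$
together add $\tau(su+f(z))$ to the initial value $u$, and this quantity tends to $\tau(f(z))$ as $s\to0$. The middle instruction is available for $\tau=\varrho$ or $\tau=\overline\varrho$. Hence $\mathcal A$ is stable under composition with $\tau$, and two difference quotients then show that $\mathcal A$ contains every continuous function.

This one argument replaces both branches of the proof in [4], including the theorem imported from [12]. Since it needs no auxiliary register, it also matches or improves the widths of [4, Theorems 4.2 and 4.9]:

| $D\varrho(z_0)\ne 0$ is | [4], non-polyharmonic | [4], polyharmonic | this paper |
|---|---|---|---|
| $\mathbb C$-linear or antilinear | $n+m+1$ | $n+m+3$ | $n+m+1$ |
| any other invertible map | $2n+2m+1$ | $2n+2m+5$ | $n+m+1$ |
| of real rank one | $2n+2m+1$ | $2n+2m+5$ | $2n+2m+1$ |

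The argument is qualitative. We do not revisit the depth estimate or the lower width bounds of [4].

### 1.4 Organization of the paper

Section 2 contains notation and a density criterion. Section 3 constructs the middle instruction and proves the stability of $\mathcal A$. Section 4 deduces the sufficiency part of Theorem 1.1 and the refinement for invertible derivatives. Section 5 proves necessity.

## 2 Preliminaries

### 2.1 Complex and functional analysis

All limits and closures of continuous functions refer to locally uniform convergence, which is metrizable. Universality thus means density in $C(\mathbb C^n;\mathbb C^m)$.

We repeatedly use that composition is continuous: if $f_k\to f$ and $g_k\to g$, then $g_k\circ f_k\to g\circ f$. Indeed, for compact $K$, the sets $f_k(K)$ and $f(K)$ lie in one compact set, on which $g$ is uniformly continuous and $g_k\to g$ uniformly.

We also use two theorems of Weierstrass. Real polynomials are dense in $C(\mathbb R^d;\mathbb R)$ [9, Theorem 7.32], and the holomorphic functions form a closed subset of $C(\mathbb C;\mathbb C)$ [10, Theorem 10.28].

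Write $\partial=\frac12(\partial_x-i\partial_y)$ and $\overline\partial=\frac12(\partial_x+i\partial_y)$. If $\sigma\in C(\mathbb C;\mathbb C)$ is real differentiable at $b$, the definition of the derivative gives
$$
\frac{\sigma(b+hw)-\sigma(b)}{h}\ \xrightarrow{h\downarrow0}\ D\sigma(b)w=\partial\sigma(b)\,w+\overline\partial\sigma(b)\,\overline w \tag{2.1}
$$
locally uniformly in $w\in\mathbb C$. If $\gamma\in C^2(\mathbb R;\mathbb C)$, Taylor's formula gives
$$
\frac{\gamma(ht)+\gamma(-ht)-2\gamma(0)}{h^2}\ \xrightarrow{h\downarrow0}\ \gamma''(0)\,t^2 \tag{2.2}
$$
locally uniformly in $t\in\mathbb R$.

A function $\tau\in C(\mathbb C;\mathbb C)$ *operates* on a set $\mathcal A\subseteq C(\mathbb C^n;\mathbb C)$ if $\tau\circ f\in\mathcal A$ for all $f\in\mathcal A$.

**Lemma 2.1** (cf. [3]). *Let $\mathcal A\subseteq C(\mathbb C^n;\mathbb C)$ be a closed $\mathbb C$-linear subspace containing the $\mathbb C$-affine functions. Suppose that $\tau\in C(\mathbb C;\mathbb C)$ operates on $\mathcal A$ and is neither holomorphic nor $\mathbb R$-affine. Then $\mathcal A=C(\mathbb C^n;\mathbb C)$.*

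*Proof.* *Smoothing.* The functions that operate on $\mathcal A$ form a closed linear subspace of $C(\mathbb C;\mathbb C)$. This subspace contains the translates of $\tau$, because $\mathcal A$ contains the constants. For $\varphi\in C_c^\infty(\mathbb R^2)$, the Riemann sums of the convolution $\tau*\varphi$ are linear combinations of such translates. They converge locally uniformly, by uniform continuity of the integrand on compact sets. So the smooth function $\tau*\varphi$ operates on $\mathcal A$.

Along an approximate identity, $\tau*\varphi\to\tau$. The holomorphic functions form a closed set, and so does the finite-dimensional space of $\mathbb R$-affine functions. We can therefore fix $\varphi$ such that $\sigma:=\tau*\varphi$ is neither holomorphic nor $\mathbb R$-affine.

*Conjugates.* Choose $b$ with $\overline\partial\sigma(b)\ne0$. For $f\in\mathcal A$, substitute $w=f(z)$ in (2.1). The left-hand side belongs to $\mathcal A$, and hence so does $\partial\sigma(b)f+\overline\partial\sigma(b)\overline f$. Thus $\overline f\in\mathcal A$. In particular, $\mathcal A$ contains the real coordinates $\operatorname{Re}z_k$ and $\operatorname{Im}z_k$.

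*Squares.* Since $\sigma$ is not $\mathbb R$-affine, the symmetric $\mathbb R$-bilinear map $D^2\sigma(c)$ is non-zero for some $c$. Hence there is $a\in\mathbb C$ such that $\gamma(t):=\sigma(c+ta)$ satisfies $\gamma''(0)\ne0$. For real-valued $f\in\mathcal A$, substitute $t=f(z)$ in (2.2). The left-hand side again belongs to $\mathcal A$, so $f^2\in\mathcal A$.

As $4fg=(f+g)^2-(f-g)^2$, the real-valued members of $\mathcal A$ form a closed algebra. It contains all real polynomials in the real coordinates and therefore equals $C(\mathbb C^n;\mathbb R)$. The claim follows by $\mathbb C$-linearity. ∎

### 2.2 Neural networks

Adding neurons with zero weights shows that $\mathcal{NN}^\varrho_{n,m,W}$ increases with $W$. We write points of $\mathbb C^n\times\mathbb C^m$ as $(z,u)$, call their $n+m$ coordinates *registers*, and put
$$
\mathcal M_W:=\overline{\mathcal{NN}^\varrho_{n+m,\,n+m,\,W}}.
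$$
When two networks are composed, the two adjacent affine maps merge into one, so the width does not grow. By continuity of composition, *$\mathcal M_W$ is closed under composition, and under composition on either side with $\mathbb C$-affine self-maps of $\mathbb C^{n+m}$.*

## 3 Building blocks and register model

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb C^m$. For $j\in\{1,\dots,m\}$, $s\in\mathbb R$, $\tau\in C(\mathbb C;\mathbb C)$, and $f\in C(\mathbb C^n;\mathbb C)$, define
$$
T^\tau_{j,s}(z,u):=\bigl(z,\ u+\tau(su_j)\,e_j\bigr),\qquad
S_{j,f}(z,u):=\bigl(z,\ u+f(z)\,e_j\bigr).
$$
We first approximate the maps $T^\tau_{j,s}$ by networks and then generate the maps $S_{j,f}$ from them.

### 3.1 Building blocks

The differentiability assumption in Theorem 1.1 serves only to carry the registers through a layer.

**Proposition 3.1.** *Let $\varrho\in C(\mathbb C;\mathbb C)$ be real differentiable at $z_0$ with $D\varrho(z_0)\ne0$. Then there is $\tau\in\{\varrho,\overline\varrho\}$ such that $T^\tau_{j,s}\in\mathcal M_{2n+2m+1}$ for all $j$ and $s$.*

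*Proof.* Write $\Lambda(w):=D\varrho(z_0)w=\alpha w+\beta\overline w$. By (2.1), $\Lambda$ is a limit of networks with a single hidden neuron.

If $\alpha\ne0$, then
$$
w=\frac{\Lambda(w)-i\Lambda(iw)}{2\alpha},
$$
so two neurons in one layer approximate the identity. Using two neurons for each register and one more for $\varrho(su_j)$, we obtain $T^\varrho_{j,s}\in\mathcal M_{2n+2m+1}$.

If $\alpha=0$, then $\overline w=\Lambda(w)/\beta$, so one neuron approximates conjugation. Hence $\mathcal M_{n+m+1}$ contains both
$$
(z,u)\mapsto\bigl(\overline z,\ \overline u+\varrho(su_j)e_j\bigr)
\qquad\text{and}\qquad
(z,u)\mapsto(\overline z,\overline u).
$$
The first map followed by the second is $T^{\overline\varrho}_{j,s}$. ∎

### 3.2 Register model

The next proposition is the central step. It lets an output register hold an intermediate result without losing its previous content.

**Proposition 3.2.** *Fix $j$, $W$, and $\tau\in C(\mathbb C;\mathbb C)$, and suppose that $T^\tau_{j,s}\in\mathcal M_W$ for all $s\in\mathbb R$. Then*
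$$
\mathcal A_j:=\{f\in C(\mathbb C^n;\mathbb C): S_{j,f}\in\mathcal M_W\}
$$
*is a closed $\mathbb C$-linear subspace containing the $\mathbb C$-affine functions, and $\tau$ operates on it.*

*Proof.* Abbreviate $T_s=T^\tau_{j,s}$ and $S_f=S_{j,f}$. The map $T_0\in\mathcal M_W$ is a translation. Composing it with affine maps shows that $\mathcal M_W$ contains all $\mathbb C$-affine self-maps, so $\mathcal A_j$ contains the $\mathbb C$-affine functions.

The set $\mathcal A_j$ is closed because $f_k\to f$ implies $S_{f_k}\to S_f$. It is a linear space because
$$
S_{f+g}=S_f\circ S_g,\qquad S_{cf}=R_c\circ S_f\circ R_{1/c}\quad(c\in\mathbb C\setminus\{0\}),
$$
where $R_c(z,u):=(z,cu)$.

Now let $f\in\mathcal A_j$. For every $s>0$, we have
$$
\bigl(S_{-f/s}\circ T_s\circ S_{f/s}\bigr)(z,u)=\bigl(z,\ u+\tau(su_j+f(z))\,e_j\bigr). \tag{3.1}
$$
All three factors on the left lie in $\mathcal M_W$, so this map does too. As $s\downarrow0$, the right-hand side converges locally uniformly to $S_{\tau\circ f}$. Since $\mathcal M_W$ is closed, $\tau\circ f\in\mathcal A_j$. ∎

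The large intermediate values $f(z)/s$ require no estimate, because membership of (3.1) in $\mathcal M_W$ is established for each fixed $s$ before the limit is taken.

## 4 Proof of the main result

Combining Proposition 3.2 with Lemma 2.1 gives a criterion for universality.

**Proposition 4.1.** *Let $\tau\in C(\mathbb C;\mathbb C)$ be neither holomorphic nor $\mathbb R$-affine. If $T^\tau_{j,s}\in\mathcal M_W$ for all $j$ and $s$, then $\mathcal{NN}^\varrho_{n,m,W}$ is universal.*

*Proof.* By Proposition 3.2 and Lemma 2.1, $\mathcal A_j=C(\mathbb C^n;\mathbb C)$ for every $j$. For any $g=(g_1,\dots,g_m)\in C(\mathbb C^n;\mathbb C^m)$, the set $\mathcal M_W$ therefore contains
$$
S_{m,g_m}\circ\dots\circ S_{1,g_1}:\ (z,u)\mapsto(z,u+g(z)).
$$
Precomposing with $z\mapsto(z,0)$ and postcomposing with $(z,u)\mapsto u$ gives $g\in\overline{\mathcal{NN}^\varrho_{n,m,W}}$. ∎

*Proof of Theorem 1.1, (2)⇒(1).* Condition (2) says that neither $\varrho$ nor $\overline\varrho$ is holomorphic or $\mathbb R$-affine. Apply Proposition 4.1 to the function $\tau$ from Proposition 3.1. ∎

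The following refinement is not needed for Theorem 1.1. Only the building block changes.

**Theorem 4.2.** *Let $\varrho\in C(\mathbb C;\mathbb C)$ satisfy condition (2) of Theorem 1.1. If $\varrho$ is real differentiable at $z_0$ and $D\varrho(z_0)$ is invertible, then $\mathcal{NN}^\varrho_{n,m,n+m+1}$ is universal.*

*Proof.* Let $\Lambda,\alpha,\beta$ be as in the proof of Proposition 3.1. For $\alpha=0$, that proof already uses only width $n+m+1$, so assume $\alpha\ne0$. With $J:=|\alpha|^2-|\beta|^2=\det\Lambda\ne0$, we have
$$
\Lambda^{-1}(w)=\frac{\overline\alpha w-\beta\overline w}{J}=\frac{\Lambda(i\overline\alpha w)}{i\alpha J}.
$$
Thus one neuron also approximates $\Lambda^{-1}$. Let $\Lambda$ and $\Lambda^{-1}$ act componentwise on vectors. For $c\in\{1,i\}$, the set $\mathcal M_{n+m+1}$ contains
$$
(z,u)\mapsto\bigl(\Lambda z,\ \Lambda u+c\varrho(su_j)e_j\bigr)
\qquad\text{and}\qquad
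(z,u)\mapsto(\Lambda^{-1}z,\Lambda^{-1}u).
$$
The first map followed by the second is $T^{\tau_c}_{j,s}$, where $\tau_c:=\Lambda^{-1}\circ(c\varrho)$. Neither $\tau_1$ nor $\tau_i$ is $\mathbb R$-affine. At least one of them is not holomorphic, since $\tau_1-i\tau_i=2\overline\alpha\varrho/J$. Proposition 4.1 applies to that one. ∎

**Example 4.3.** For $b<0$, the modReLU function is $\varrho(re^{i\theta})=\max\{r+b,0\}\,e^{i\theta}$. It vanishes on a disc but not identically, so it satisfies (2). For $r>-b$, its Jacobian determinant is $(r+b)/r\ne0$. Hence width $n+m+1$ suffices, whereas [4, Example 4.3] gives $2n+2m+1$.

## 5 Necessity of the assumptions

The three excluded classes share one obstruction, the mean value property. The next result gives (1)⇒(2) and completes the proof of Theorem 1.1.

**Theorem 5.1.** *If $\varrho$ is holomorphic, antiholomorphic, or $\mathbb R$-affine, then $\mathcal{NN}^\varrho_{n,m,W}$ is not universal for any $W$.*

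*Proof.* Let $F\in\mathcal{NN}^\varrho_{n,m,W}$, and let $g(w)$ be the first component of $F(w,0,\dots,0)$.

If $\varrho$ is holomorphic or $\mathbb R$-affine, then so is $g$. If $\varrho$ is antiholomorphic, then the neurons of any one layer are either all holomorphic or all antiholomorphic in $w$. This follows by induction, since $\mathbb C$-affine maps preserve both properties and $\varrho$ interchanges them.

In every case $g$ is harmonic, so
$$
g(0)=\frac1{2\pi}\int_0^{2\pi}g(e^{i\theta})\,d\theta .
$$
If $\bigl|g(w)-|w|^2\bigr|<\frac12$ held on the closed unit disc, the real part of the left-hand side would be less than $\frac12$ and that of the right-hand side greater than $\frac12$. Thus $z\mapsto(|z_1|^2,0,\dots,0)$ is not in the closure of $\mathcal{NN}^\varrho_{n,m,W}$. ∎
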